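# GENERIC NONEXISTENCE OF OPTIMAL CONTROLS FOR A RADIATION BOUNDARY CONTROL PROBLEM WITH $L_2$-TARGETS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper deals with the heating of a body by radiation, the ambient temperature being the control. We prove that, with the usual quadratic control cost, the problem has no solution for an open and dense set of terminal targets in $L_2$. This holds in every dimension and for every positive weight of the control cost. Without that cost a solution always exists.

Throughout, $D\subset\mathbb R^n$, $n\ge1$, is a bounded domain with $C^\infty$-boundary $\Gamma$, and $Q=(0,T)\times D$, $\Sigma=(0,T)\times\Gamma$. The numbers $T,a,\mu>0$ and $0<u_1<u_2$ are fixed. For a target $q\in L_2(D)$, problem (P) reads:

Minimize
$$F(u)=\int_D (w(T,x)-q(x))^2\,dx+\mu\int_\Sigma u^2\,dS\,dt$$
over all measurable $u$ with $u_1\le u\le u_2$, where
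$$w_t=\Delta w-w\ \text{ in }Q,\qquad w(0)=0,\qquad \partial_n w=a(u^4-w^4)\ \text{ on }\Sigma. \tag{1.1}$$

Our question comes from GOLDBERG and TRÖLTZSCH /8/. Their existence theorem requires a boundary condition which is linear in the control, and they include (1.1) by taking $u^4$ as a new control. The problem covered in this way has the cost $\mu\int u^8$. We ask whether an optimal control still exists if the cost $\mu\int u^2$ is kept. The state constraints of /8/ are omitted.

Let $\mathcal S$ be the set of all $q\in L_2(D)$ for which (P) has a solution. We obtain the following answer.

- $\mathcal S$ is closed (Theorem 3). The reason is that the extremals of the relaxed problem are strongly compact, although that problem is linear in the control (Theorem 2).
- $\mathcal S$ is nowhere dense in $L_2(D)$ (Theorem 4). The topology matters here, since the statement is false for the maximum norm.
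- If $D$ is a ball and $q\ge u_2$ is radial, then (P) is unsolvable precisely for $\mu$ in a nonempty open interval, which we determine (Theorem 5).

## 2. Transformation to a relaxed problem

We put
$$h(w)=aw^4,\qquad v_i=au_i^4,\qquad \kappa=\frac{\mu}{a(u_1^2+u_2^2)},\qquad V_{ad}=\{v\in L_\infty(\Sigma)\mid v_1\le v\le v_2\}.$$
The $L_2$-norm over a set $A$ is written $\|\cdot\|_A$. By $c$ and $c_0$ we denote positive constants, which may change from line to line.

**Relaxed problem (R):** Minimize
$$J_q(v)=\|w(T)-q\|_D^2+\kappa\int_\Sigma v$$
subject to $v\in V_{ad}$ and
$$w_t=\Delta w-w,\qquad w(0)=0,\qquad \partial_nw+h(w)=v. \tag{2.1}$$

We need some standard facts (see /9/, /10/, /11/) on the linear problem
$$y_t=\Delta y-y,\qquad y(0)=y_0,\qquad \partial_ny+\beta y=g,\qquad 0\le\beta\le c .$$
They apply equally to the backward equation $-p_t=\Delta p-p$.

**(L1)** $\|y\|_{H^{1,1/2}(Q)}+\|y\|_{H^{1/2,1/4}(\Sigma)}\le c(\|y_0\|_D+\|g\|_\Sigma)$.

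**(L2)** $|y|$ is majorized by the solution with $\beta=0$ and data $|y_0|,|g|$, and the Neumann heat kernel has a Gaussian upper bound. For $y_0=0$ we have
$$|y(t)|\le c\sqrt t\,\|g\|_{L_\infty},\qquad \|y\|_{L_\infty}\le c\|g\|_{L_{n+2}},\qquad \|\nabla y\|_{L_4(Q)}\le c\|g\|_{L_4}.$$
The last inequality follows from the estimate of AMANN /1/, quoted as (2.5) in /8/. It bounds the kernel of the Neumann problem, as a map $L_4(\Gamma)\to W^1_4(D)$, by $ct^{-15/16}$.

**(L3)** The following regularity statements hold locally, up to the boundary and with corresponding estimates. A bounded flux $\partial_ny$ gives $y\in C^{\alpha,\alpha/2}$ for all $\alpha<1$. A Hölder continuous flux gives a Hölder continuous gradient, and the Schauder estimates of higher order hold. A flux in $H^{1/2,1/4}$, or a homogeneous Dirichlet condition, gives $y\in H^{2,1}$, also in the presence of a source in $L_2$.

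Let $\partial^\varepsilon y=(y(\cdot+\varepsilon)-y)/\varepsilon$ be the difference quotient in time. For $y_0=0$, $\eta\in C_0^\infty(0,T)$ and small $\varepsilon$,
$$\|y\|_Q\le c\|y\|_\Sigma,\qquad \|\eta\,\partial^\varepsilon y\|_Q\le c\|\eta\,\partial^\varepsilon y\|_\Sigma+c\|\eta\|_{C^2}\|y\|_Q. \tag{2.2}$$
To see this, take $\psi\in L_2(Q)$, and let $\varphi\in H^{2,1}(Q)$ solve $-\varphi_t-\Delta\varphi+\varphi=\psi$ with $\varphi(T)=0$ and $\varphi|_\Sigma=0$. Then $\int_Qy\psi=-\int_\Sigma y\,\partial_n\varphi$ and
$$\int_Q\eta\,\partial^\varepsilon y\,\psi=-\int_\Sigma\eta\,\partial^\varepsilon y\,\partial_n\varphi-\int_Qy\,\partial^{-\varepsilon}(\eta'\varphi).$$

Every $v\in V_{ad}$ has a unique bounded nonnegative state $w$. Let $w_i$ be the state of the constant control $v_i$. The comparison principle gives $w_1\le w\le w_2$, $w_i\le u_i$, and $w_1>0$ on $(0,T]\times\bar D$. The states form a bounded set in $C^{\alpha,\alpha/2}(\bar Q)$. Hence weak* convergence of controls implies uniform convergence of states, and (R) has a solution.

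We call $v$ *bang-bang* if $v\in\{v_1,v_2\}$ almost everywhere.

**Theorem 1:** *(P) has a solution if and only if (R) has a bang-bang solution.*

**Proof:** By the choice of $\kappa$,
$$F(u)=J_q(au^4)+a\kappa u_1^2u_2^2|\Sigma|+a\kappa\int_\Sigma(u^2-u_1^2)(u_2^2-u^2).$$
The last integral is nonnegative and vanishes exactly when $au^4$ is bang-bang. The bang-bang controls are weak* dense in $V_{ad}$, and $J_q$ is weak* continuous. Therefore $\inf F=\min J_q+a\kappa u_1^2u_2^2|\Sigma|$, and the assertion follows. #

This is the classical relaxation argument. For general parabolic boundary control problems we refer to ARADA /2/.

## 3. First order conditions and compactness of extremals

The adjoint state $\phi$ belonging to $v$ and $q$ is defined by
$$-\phi_t=\Delta\phi-\phi,\qquad \phi(T)=2(q-w(T)),\qquad \partial_n\phi+h'(w)\phi=0. \tag{3.1}$$
On compact subintervals of $(0,T)$, (L2) and (L3) bound a Hölder norm of $\phi$, the maximum of $|\nabla\phi|$, and the $H^{2,1}$-norm of $\phi$. These bounds are uniform for $v\in V_{ad}$ and $q$ in a bounded subset of $L_2(D)$.

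A forward solution $y$ and a backward solution $p$ satisfy Green's formula
$$\frac d{dt}\int_Dyp=\int_\Gamma(p\,\partial_ny-y\,\partial_np). \tag{3.2}$$
Let $v^0$ be a second control, with state $w^0$ and adjoint state $\phi^0$, and put $y=w-w^0$. Then (3.2) yields the exact expansion
$$J_q(v)-J_q(v^0)=\|y(T)\|_D^2+\int_\Sigma(\kappa-\phi^0)(v-v^0)+\int_\Sigma\phi^0\,[h(w)-h(w^0)-h'(w^0)y]. \tag{3.3}$$
In particular, every solution of (R) satisfies
$$v=v_2\ \text{ a.e. on }\{\phi>\kappa\},\qquad v=v_1\ \text{ a.e. on }\{\phi<\kappa\}. \tag{3.4}$$
A control with the property (3.4) is called an *extremal*. The state of an extremal has additional regularity in time.

**Lemma 1:** *Let $I\subset(0,T)$ be a compact interval. The states of extremals satisfy $\|w_t\|_{I\times\Gamma}+\|w_t\|_{I\times D}\le c$, uniformly for $q$ in a bounded subset of $L_2(D)$.*

**Proof:** Take $\eta\in C_0^\infty(0,T)$ with $\eta=1$ on $I$, and put $Y=\partial^\varepsilon w$, $P=\partial^\varepsilon\phi$. By (3.2),
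$$\int_\Sigma\eta^2(P\,\partial_nY-Y\partial_nP)=-2\int_Q\eta\eta'\,YP. \tag{3.5}$$
The boundary conditions give
$$P\,\partial_nY-Y\partial_nP=P\,\partial^\varepsilon v+\phi(\cdot+\varepsilon)\,Y\,\partial^\varepsilon h'(w)-P\,[\partial^\varepsilon h(w)-h'(w)Y].$$
The first term is nonnegative by (3.4). The square bracket is $O(\varepsilon Y^2)$, and $\varepsilon P\to0$ uniformly on the support of $\eta$. So the other two terms add up to $(h''(w)\phi+o(1))Y^2$ as $\varepsilon\to0$.

Where $\phi\ge\kappa/2$, this is at least $c_0Y^2$. A point with $\phi<\kappa/2$ has a neighbourhood of fixed size in which $v=v_1$, so that $|Y|\le c$ at this point by (L3). Moreover $\|\eta'P\|_Q\le c$. It follows that
$$\|\eta Y\|_\Sigma^2\le c+c\|\eta Y\|_Q .$$
Together with (2.2), this bounds both norms independently of $\varepsilon$. #

Next we derive an equation for $\phi$ on the manifold $\Gamma$ itself. Let $d(x)=\operatorname{dist}(x,\Gamma)$, and let $X$ be a smooth vector field on $\bar D$ with $X=-\nabla d$ near $\Gamma$. We define
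$$\xi=X\cdot\nabla\phi+h'(w)\phi,\qquad M=h''(w)\phi,\qquad \mathcal L=-\partial_t-\Delta_\Gamma ,$$
where $\Delta_\Gamma$ is the Laplace–Beltrami operator, equal to zero if $n=1$. By (3.1), $\xi=0$ on $\Sigma$. Differentiation gives $\xi_t+\Delta\xi-\xi=G$ in $Q$, with
$$G=2\nabla X:\nabla^2\phi+\Delta X\cdot\nabla\phi+2h''(w)\nabla w\cdot\nabla\phi+\phi\,[h''(w)(2w_t+w)+h'''(w)|\nabla w|^2]. \tag{3.6}$$

**Lemma 2:** *Let $v\in V_{ad}$ and $w_t\in L_2(I\times D)$ for an open interval $I\subset(0,T)$. Then, locally in $I$, both $\xi$ and the trace of $\phi$ are of class $H^{2,1}$, and*
$$\mathcal L\phi+Mv=f\ \text{ on }I\times\Gamma,\qquad f=\partial_n\xi+\phi\,[h h''+h'^2-h'\operatorname{div}X-1], \tag{3.7}$$
*where $h,h',h''$ are evaluated at $w$.*

**Proof:** Since $\nabla w\in L_4(Q)$, the function $G$ belongs to $L_2$ locally in $I$. Hence $\xi$ is locally in $H^{2,1}$.

On the parallel surfaces $\Gamma_\varepsilon=\{d=\varepsilon\}$ all functions are smooth. Near $\Gamma$ we have $\Delta=(X\cdot\nabla)^2+(\operatorname{div}X)X\cdot\nabla+\Delta_{\Gamma_\varepsilon}$, and therefore
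$$X\cdot\nabla\xi=\phi-\phi_t-\Delta_{\Gamma_\varepsilon}\phi+(h'(w)-\operatorname{div}X)\,X\cdot\nabla\phi+M\,X\cdot\nabla w .$$
We let $\varepsilon\to0$ in the sense of distributions on $I\times\Gamma$. The last term tends to $M\partial_nw$ by Green's formula, because $\Delta w$ and $\nabla M$ are in $L_2$ locally in $I$. The other terms converge because $\phi$ and $\xi$ are in $H^{2,1}$. Inserting the two boundary conditions, we obtain (3.7). Finally, $L_2$-regularity for the heat equation on $\Gamma$ shows that the trace of $\phi$ is locally in $H^{2,1}$. #

Relations (3.4) and (3.7) form a parabolic two-phase obstacle problem on $\Gamma$. For distributed elliptic problems, FERRERI, MAZARI-FOUQUER and PRUNIER /7/ also pass to a free boundary problem for the switching function. Theirs is of unstable type, and their optimal controls are bang-bang. Here $M>0$ at the switching level, so that the $L_1$-contraction argument of BREZIS and STRAUSS /5/ becomes available.

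We use Kato's inequality in the following form. Let $p$ be locally in $H^{2,1}(\Sigma)$, let $\omega\ge0$ be a test function, and let $S$ be measurable with $|S|\le1$ and $Sp=|p|$. Then
$$\int_\Sigma\omega S\,\mathcal Lp\ge\int_\Sigma|p|\,(\omega_t-\Delta_\Gamma\omega). \tag{3.8}$$
The values of $S$ on $\{p=0\}$ are immaterial, as $\mathcal Lp=0$ a.e. on this set. We also need the trace inequality
$$\|\partial_n\psi\|_\Sigma\le c\|\psi\|_Q^{1/4}\|\psi\|_{H^{2,1}(Q)}^{3/4}. \tag{3.9}$$

**Theorem 2:** *Let $q^j\rightharpoonup q$ weakly in $L_2(D)$, and let $v^j$ be an extremal for $q^j$. Then a subsequence of $(v^j)$ converges strongly in $L_1(\Sigma)$ to an extremal for $q$.*

**Proof:** We may assume that $v^j\to v$ weakly*. Then $w^j\to w$ uniformly. On compact subintervals of $(0,T)$ we have $\phi^j\to\phi$ uniformly and $\nabla\phi^j\to\nabla\phi$ in $L_2$. Hence $v$ is an extremal, and $\xi^j\to\xi$ in $L_2$ on such intervals. By Lemma 1 and (3.6), the $\xi^j$ are bounded in $H^{2,1}$ there. Thus (3.9) gives $f^j\to f$ locally in $L_2(\Sigma)$.

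Put $p=\phi^j-\phi$ and $z=v^j-v$. Then $pz\ge0$ by (3.4), and
$$\mathcal Lp+Mz=f^j-f-(M^j-M)v^j .$$
Choose $S=\operatorname{sign}p$ where $p\ne0$, and $S=\operatorname{sign}z$ elsewhere. Then $Sz=|z|$. For a test function $\omega\ge0$ with support in $\{\phi>0\}$, (3.8) yields
$$\int_\Sigma\omega M|v^j-v|\le\int_\Sigma\omega\,\big(|f^j-f|+v_2|M^j-M|\big)+\int_\Sigma|p|\,|\omega_t-\Delta_\Gamma\omega|\ \longrightarrow\ 0 .$$
On $\{\phi>0\}$ the function $M$ is continuous and positive. At almost every other point, $v^j=v=v_1$ for large $j$. Since the controls are uniformly bounded, $v^j\to v$ in $L_1(\Sigma)$. #

**Theorem 3:** *The set $\mathcal S$ is closed in $L_2(D)$.*

**Proof:** Let $q^j\in\mathcal S$ converge to $q$, and let $v^j$ be bang-bang solutions of the corresponding problems (R). By Theorem 2, a subsequence converges in $L_1(\Sigma)$. The limit is bang-bang and minimizes $J_q$. Now apply Theorem 1. #

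## 4. Generic nonexistence of optimal controls

Existence theorems without convexity assumptions for partial differential equations were given by RAYMOND /13/. Unsolvable problems are known as well, see LOU /12/ and, for a tracking functional with a specially chosen target, D. WACHSMUTH /15/, section 4.5. For generic data, the results of BIDAUT /3/ and ZASLAVSKI /16/ go in the positive direction: nonconvex problems become solvable after small perturbations of the functional. The next theorem shows the opposite behaviour for (P) when only the target is perturbed. We know of no earlier result of this kind for a tracking problem.

**Theorem 4:** *For all data $D$, $T,a,\mu>0$ and $0<u_1<u_2$ as in section 1, the targets for which (P) has no solution form an open and dense subset of $L_2(D)$.*

Openness is Theorem 3. For density we change a given target near $\Gamma$ in such a way that, shortly before the final time, the control $v_1$ would let the adjoint state exceed $\kappa$ by a very small amount. An optimal control must then leave $v_1$, but (3.7) will show that it cannot do so by switching to $v_2$. Since (R) need not be convex, we have to control all of its global solutions during this construction.

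We begin with a boundary layer estimate. Fix $\tau>0$ so small that $d$ is smooth on the closure of $D_\tau=\{x\in D\mid d(x)<\tau\}$, and fix $\chi\in C_0^\infty([0,\tau))$ with $0\le\chi\le1$ and $\chi=1$ on $[0,\tau/2]$. For a Schwartz function $Z$ on $\mathbb R$ which vanishes on $(-\infty,1]$, and for small $r>0$, put
$$\zeta_r=\chi(d)Z(d/r),\qquad B(s)=(\pi s)^{-1/2}\int_0^\infty Z(\rho)e^{-\rho^2/4s}\,d\rho .$$
From now on constants are independent of $r$, and $O(r^\infty)$ means $O(r^N)$ for every $N$.

**Lemma 3:** *Let $\varphi$ solve the backward equation with $\partial_n\varphi+\beta\varphi=0$, $0\le\beta\le c$. Assume $|\varphi(T)|\le c$ on $D$ and $|\varphi(T)-\gamma-\theta\zeta_r|\le\epsilon$ on $D_\tau$, with numbers $|\gamma|,|\theta|\le c$.*

*(a) On $\Sigma$ we have $\big|\varphi-\gamma-\theta B((T-t)/r^2)\big|\le\epsilon+c\sqrt{T-t}$.*

*(b) Assume in addition that $\epsilon\le cr^3$ and that $\beta$ is bounded in $C^\infty$ on a fixed neighbourhood of $t=T$. Then, for fixed $L>1$, we have $|\Delta_\Gamma\varphi|\le cr$ on $\Gamma$ for $r^2/L\le T-t\le Lr^2$.*

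**Proof:** (a) Put $s=(T-t)/r^2$ and $\rho=d/r$. Let $U$ solve $U_s=U_{\rho\rho}$ for $\rho>0$, with $U_\rho(s,0)=0$ and $U(0,\cdot)=Z$. Then $U(s,0)=B(s)$, $|U|\le c$ and $|U_\rho|\le cs^{-1/2}$. Hence $\gamma+\theta\chi(d)U$ satisfies the differential equation up to an error $O((T-t)^{-1/2})$, and the boundary condition up to a bounded error. By (L2), both errors contribute $O(\sqrt{T-t})$. On $\Gamma$ the same is true for the terminal values in $D\setminus D_\tau$.

(b) In the coordinates $s$, $\rho$ and $x'\in\Gamma$, the problem near $\Gamma$ reads
$$\varphi_s=\varphi_{\rho\rho}+r(\Delta d)\varphi_\rho+r^2(\Delta_{\Gamma_{r\rho}}-1)\varphi,\qquad \varphi_\rho=r\beta\varphi\ \text{ at }\rho=0 .$$
For $s\le2L$ write $\Delta d=b_0(x')+r\rho\,b_1(x')+O(r^2\rho^2)$ and $\beta=\beta_0(x')+O(r^2)$. Put $U_0=\gamma+\theta U$, and define $U_1,U_2$, with zero initial values, by
$$(\partial_s-\partial_\rho^2)U_1=b_0\partial_\rho U_0,\qquad (\partial_s-\partial_\rho^2)U_2=b_0\partial_\rho U_1+\rho b_1\partial_\rho U_0-U_0,$$
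$$\partial_\rho U_j=\beta_0U_{j-1}\ \text{ at }\rho=0,\quad j=1,2 .$$
The functions $U_j$ and $\partial_\rho U_j$ are bounded together with their $x'$-derivatives, and $\partial_\rho U_0$, $\partial_\rho U_1$ decay rapidly in $\rho$. So $U_0+rU_1+r^2U_2$ satisfies the scaled problem up to errors $O(r^3)$. For $s\ge1/(2L)$ the same bound holds for all derivatives of these errors.

Cutting off with $\chi$ and using (L2), we find $\varphi-U_0-rU_1-r^2U_2=O(r^3)$ on $D_{\tau/4}$ for $s\le 2L$. The Schauder estimates on parabolic cylinders of radius $r$ bound the second $x$-derivatives of this difference by $cr$ for $1/L\le s\le L$. Since $U_0$ does not depend on $x'$, (b) follows. #

**Proof of Theorem 4:** Let $q_0\in L_\infty(D)$. We construct a target $q\notin\mathcal S$ such that $q-q_0$ vanishes outside $D_\tau$ and is bounded independently of $\tau$. As $\tau$ is arbitrarily small, this proves density.

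*Step 1: Construction of the target.* Let $\bar v$, with state $\bar w$, minimize
$$\|w(T)-q_0\|^2_{D\setminus D_\tau}-\frac{3\kappa}4\int_{D_\tau}w(T)+\kappa\int_\Sigma v$$
over $V_{ad}$. Put $\bar q=q_0$ on $D\setminus D_\tau$ and $\bar q=\bar w(T)+3\kappa/8$ on $D_\tau$. (For convex problems, targets are defined from a prescribed adjoint state in /14/ and /6/.) Up to a constant, $J_{\bar q}$ is the sum of the functional above and $\|w(T)-\bar w(T)\|_{D_\tau}^2$. Therefore
$$J_{\bar q}(v)-J_{\bar q}(\bar v)\ge\|w(T)-\bar w(T)\|^2_{D_\tau}\qquad\text{for all }v\in V_{ad}. \tag{4.1}$$

Choose $Z\ne0$ such that all its moments vanish. For instance, convolve Stieltjes' function $e^{-\rho^{1/4}}\sin\rho^{1/4}$, $\rho>0$, with a nonnegative bump supported in $(1,2)$. By Taylor's formula in the variable $d$,
$$\int_D\zeta_rg=O(r^\infty)\quad\text{uniformly for $g$ in a bounded subset of }C^\infty(\bar D). \tag{4.2}$$
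The function $B$ tends to zero at $0$ and at $\infty$, and $B\not\equiv0$ by the injectivity of the Laplace transform. Multiplying $Z$ by a real number, we arrange that $\max B=\max|B|=\kappa/4$. Fix $L>1$ with $|B|\le\kappa/8$ outside $(1/L,L)$, and put
$$W=\{(t,x)\in\Sigma\mid r^2/L\le T-t\le Lr^2\},\qquad \delta=r^K,\qquad q=\bar q+\tfrac12\theta\zeta_r .$$
The exponent $K\ge3$ will be fixed at the end, and then $r$ is taken sufficiently small.

Let $\hat\phi$ be the adjoint state for $\bar v$ and $q$. Its terminal value on $D_\tau$ is $3\kappa/4+\theta\zeta_r$. By Lemma 3(a), $\max_W\hat\phi=(3+\theta)\kappa/4+O(r)$ for $0\le\theta\le2$. By continuity we can choose $\theta=1+O(r)$ such that
$$\max_W\hat\phi=\kappa+\delta. \tag{4.3}$$
This defines $q$. Let $v$ be any solution of (R) for this target, with state $w$ and adjoint state $\phi$. By Theorem 1 it remains to show that $v$ is not bang-bang. All estimates below are uniform in the choice of $v$.

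*Step 2: Localization.* Define $v^0=v_1$ on $W$ and $v^0=v$ elsewhere. Let $w^0,\phi^0$ belong to $v^0$ and $q$, and put
$$z=v-v^0\ge0,\qquad y=w-w^0,\qquad p=\phi-\phi^0 .$$
From $J_q(v)\le J_q(\bar v)$ and (4.1) we get
$$\|w(T)-\bar w(T)\|_{D_\tau}^2\le\theta\int_D\zeta_r\,(w-\bar w)(T)=O(r).$$
The states are equicontinuous, so $(w-\bar w)(T)\to0$ uniformly on $D_\tau$ as $r\to0$. The same holds for $(w^0-\bar w)(T)$, since $|y|\le cr$ by (L2).

Thus Lemma 3(a) applies to $\phi$ and $\phi^0$ with $\gamma=3\kappa/4$ and $\epsilon=o(1)$. It provides a number $\sigma>0$, independent of $r$, such that on $\Sigma_\sigma=(T-\sigma,T)\times\Gamma$
$$\phi,\phi^0\ge\kappa/4\ \text{ everywhere},\qquad \phi,\phi^0<\kappa\ \text{ outside the interior of }W. \tag{4.4}$$
Hence $v^0=v_1$ on $\Sigma_\sigma$. The control $\bar v$ is an extremal for $\bar q$, so Lemma 3(a) with $\theta=0$ gives $\bar v=v_1$ on $\Sigma_\sigma$ as well. By (L3), $w^0$ and $\bar w$ are bounded in $C^\infty([T-\sigma/2,T]\times\bar D)$, independently of $r$.

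*Step 3: The excess (4.3) is inherited by $\phi^0$.* Put
$$e=\|w^0(T)-\bar w(T)\|_{D_\tau},\qquad A=\max_W|\phi^0-\hat\phi| .$$
Interpolation between $L_2$ and the uniform $C^\infty$-bounds gives, for every $j$,
$$\|(w^0-\bar w)(T)\|_{C^j(\bar D_\tau)}\le c_j\,r^{-1/4}e+O(r^\infty). \tag{4.5}$$
As $\partial_t^j(w^0-\bar w)=(\Delta-1)^j(w^0-\bar w)$, Taylor's formula at $t=T$ shows, for every $N$, that
$$|w^0-\bar w|\le c_N(r^{-1/4}e+r^N)\quad\text{on $\Gamma$ for }T-t\le Lr^2 .$$
The function $\phi^0-\hat\phi$ solves the backward problem with $\beta=h'(w^0)$, boundary datum $(h'(\bar w)-h'(w^0))\hat\phi$ and terminal value $2(\bar w-w^0)(T)$. Taking $N=K+1$, we obtain from (L2)
$$A\le c\,(r^{-1/4}e+r\delta). \tag{4.6}$$

We have $y=0$ for $t\le T-Lr^2$. Afterwards $\phi^0\ge\kappa/4$ on $\Gamma$, and $w,w^0\ge c_0$. So (3.3) and (4.3) give
$$J_q(v)-J_q(v^0)\ge\|y(T)\|_D^2+c_0\|y\|_\Sigma^2-(\delta+A)\|z\|_{L_1}. \tag{4.7}$$

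To estimate $\|z\|_{L_1}$, note that $\partial_ny+\beta y=z$ with $\beta=\int_0^1h'(w^0+sy)\,ds$. Let $\varphi$ solve the homogeneous backward problem with this $\beta$ and with terminal value $\chi(d)Z_+(d/r)$, where $Z_+\ge0$ is a bump supported in $(1,2)$. Then $\varphi\ge c_0$ on $W$ by Lemma 3(a), and (3.2) yields
$$c_0\|z\|_{L_1}\le\int_\Sigma\varphi z=\int_D\varphi(T)y(T)\le c\,r^{1/2}\|y(T)\|_D. \tag{4.8}$$

By (4.1) and (4.2), $J_q(v^0)-J_q(\bar v)\ge e^2-O(r^\infty)$. We add this to (4.7) and use $J_q(v)\le J_q(\bar v)$ and (4.8). The result is
$$e^2+\|y(T)\|_D^2\le c\,r^{1/2}(\delta+A)\|y(T)\|_D+O(r^\infty).$$
Thus $e\le cr^{1/2}(\delta+A)$. In view of (4.6), we conclude for small $r$ that
$$A+r^{-1/4}e\le c\,r^{1/4}\delta,\qquad \kappa<\max_W\phi^0\le\kappa+2\delta. \tag{4.9}$$
In particular $z\ne0$. Otherwise $\phi=\phi^0$ and $v=v_1$ on $W$, contrary to (3.4).

*Step 4: Estimates for the boundary equation.* Put $\ell=\|z\|_{L_1}^{1/2}>0$ and $k=h'(w)-h'(w^0)$. Since $J_q(v)\le J_q(v^0)$, (4.7)–(4.9) give
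$$\|y(T)\|_D+\|y\|_\Sigma\le c\,\delta^{1/2}\ell,\qquad \ell^2\le c\,r\delta. \tag{4.10}$$
The function $p$ solves the backward equation with $\partial_np+h'(w)p=-k\phi^0$ and $p(T)=-2y(T)$. By (2.2) and (L1),
$$\|y\|_Q+\|p\|_{H^{1,1/2}(Q)}+\|p\|_{H^{1/2,1/4}(\Sigma)}\le c\,\delta^{1/2}\ell. \tag{4.11}$$
As $z$ is bounded, $\|z\|_\Sigma+\|z\|_{L_4}^2\le c\ell$. Hence (L1) and (L2) imply
$$\|y\|_{H^{1,1/2}(Q)}+\|y\|_{H^{1/2,1/4}(\Sigma)}+\|\nabla y\|^2_{L_4(Q)}\le c\ell. \tag{4.12}$$

We write $\preceq$ for an inequality which holds up to a factor $cr^{-m}$, where $m$ does not depend on $K$. Choose $\eta(t)\ge0$ equal to $1$ on $W$, supported in $r^2/(2L)<T-t<2Lr^2$, and with $|\eta^{(j)}|\le cr^{-2j}$.

The adjoint states are uniformly bounded. So (L3), applied on cylinders of radius $r$, shows for $r^2/(4L)<T-t<4Lr^2$ that $|\nabla\phi|\le c/r$ and that the derivatives of $\phi^0$ of order $j$ are $O(r^{-2j})$. Functions of class $C^{3/4,3/8}$ are multipliers of $H^{1/2,1/4}$. By (4.11) and (4.12), the norm of $\partial_np$ in $H^{1/2,1/4}$ over this time interval is therefore $\preceq\ell$. Consequently
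$$\|p\|_{H^{2,1}(\operatorname{supp}\eta\times D)}\preceq\ell. \tag{4.13}$$

Now apply (3.5) to $Y=\partial^\varepsilon y$ and $P=\partial^\varepsilon p$. On the support of $\eta$ we have $\partial^\varepsilon z=\partial^\varepsilon v$, so (3.4) gives $P\,\partial^\varepsilon z\ge-\partial^\varepsilon\phi^0\,\partial^\varepsilon z$. In this term we move the difference quotient away from $z$. Then we let $\varepsilon\to0$, which Lemmas 1 and 2 permit. The two terms $h'(w)y_tp_t$ cancel, and there remains
$$\int_\Sigma\eta^2\Big\{My_t^2+y_t\big[(M-M^0)w_t^0+k\phi_t^0\big]-p_t\,k\,w^0_t\Big\}\le-\int_\Sigma z\,(\eta^2\phi_t^0)_t-2\int_Q\eta\eta'y_tp_t .$$
Here $M\ge c_0$, $|k|\le c|y|$, $|k_t|\le c(|y_t|+|y|)$ and $|M-M^0|\le c(|y|+|p|)$. We integrate the term $\eta^2p_tkw_t^0$ by parts in time and use (4.10), (4.11) and (4.13). This gives
$$\|\eta y_t\|_\Sigma^2\preceq\ell^2+\ell\,\|\eta y_t\|_\Sigma+\ell\,\|\eta y_t\|_Q .$$
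Together with (2.2), it follows that $\|\eta y_t\|_Q\preceq\ell$.

Lemma 2 applies to both $v$ and $v^0$ near the support of $\eta$. There, by (3.6),
$$|G-G^0|\preceq|\nabla^2p|+|\nabla p|+|p|+|y_t|+|\nabla y|^2+|\nabla y|+|y| ,$$
so that $\|\eta(G-G^0)\|_Q\preceq\ell$. Also $\|\xi-\xi^0\|_Q\le c\delta^{1/2}\ell$ by (4.11). Since $\xi-\xi^0$ vanishes on $\Sigma$, (L3) gives $\|\eta(\xi-\xi^0)\|_{H^{2,1}(Q)}\preceq\ell$. Then (3.9) yields $\|\partial_n(\xi-\xi^0)\|_W\preceq\delta^{1/8}\ell$.

Subtracting the two equations (3.7), we arrive at
$$\mathcal L\phi+Mz=\mathcal L\phi^0+g\ \text{ on }W,\qquad \|g\|_W\le c\,r^{-m}\delta^{1/8}\ell, \tag{4.14}$$
where $g=f-f^0-(M-M^0)v_1$ and $m$ is independent of $K$.

*Step 5: $v$ is not bang-bang.* Suppose that it is. Then $z=(v_2-v_1)1_E$ with $E\subset W$, and $\ell^2=(v_2-v_1)|E|$. Up to null sets,
$$\{\phi>\kappa\}\cap\Sigma_\sigma\subset E\subset\{\phi\ge\kappa\}.$$
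Apply (3.8) to $\phi-\kappa$ with $\omega=\eta$ and $S=2\cdot1_E-1$ on the support of $\eta$. Add the identity $\int_\Sigma\eta\,\mathcal L\phi=\int_\Sigma\eta'(\phi-\kappa)$. Because $\phi<\kappa$ wherever $\eta'\ne0$, we obtain
$$\int_E\mathcal L\phi\ge0. \tag{4.15}$$

It remains to estimate $\mathcal L\phi^0$ on $E$. By (4.5), (4.9) and $K\ge3$, Lemma 3(b) applies and gives $|\Delta_\Gamma\phi^0|\le cr$ on $W$.

For the time derivative, put $\delta_1=\delta^{1/(n+2)}$. By (L2) and (4.10), $\|p\|_{L_\infty}\le c\|y\|_{L_\infty}\le c\delta_1$. The function $\kappa+2\delta-\phi^0$ is nonnegative on $\Sigma_\sigma$, by (4.4) and (4.9). On $E$ it is at most $c\delta_1$, and near $W$ its second time derivative is $O(r^{-4})$. Taylor's formula with the time steps $\pm r^2\delta_1^{1/2}$ therefore gives $|\phi_t^0|\le cr^{-2}\delta_1^{1/2}$ on $E$.

We integrate (4.14) over $E$ and use (4.15):
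$$c_0\ell^2\le\int_EMz\le c\,\big(r+r^{-2}\delta^{1/(2n+4)}+r^{-m}\delta^{1/8}\big)\,\ell^2 .$$
Fix $K>\max(4n+8,\,8m)$. Then the bracket tends to zero with $r$, which contradicts $\ell>0$. Hence $q\notin\mathcal S$ for small $r$. #

**Remarks:**

(i) The complement of $\mathcal S$ is open and dense, so the polynomial targets without an optimal control are already dense in $L_2(D)$.

(ii) If $q\le0$, then $u\equiv u_1$ is optimal by the comparison principle. Thus in $C(\bar D)$, and in the target space $W_p^\sigma(D)\subset C(\bar D)$ of /8/, both the solvable and the unsolvable targets have interior points.

## 5. Radial targets and approximation

The targets constructed in section 4 oscillate in a thin boundary layer. In a ball, nonexistence occurs even for constant targets. Let $\phi_i$ be the adjoint state for $q$ and the constant control $v_i$, and put
$$\kappa_-=\inf_\Sigma\phi_2,\qquad \kappa_+=\sup_\Sigma\phi_1\le\infty .$$
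These numbers do not depend on $\mu$.

**Theorem 5:** *Let $D$ be a ball, and let $q\in L_2(D)$ be radial with $q\ge u_2$. Then $\kappa_-<\kappa_+$, and (P) has no solution if and only if $\kappa_-<\kappa<\kappa_+$. In particular, for a constant target $q\ge u_2$ there is no solution whenever*
$$2qe^{-T}<\frac{\mu}{a(u_1^2+u_2^2)}<2(q-u_1).$$

**Proof:** We have $w(T)<u_2\le q$ in $D$, so all adjoint states are positive on $[0,T)\times\bar D$. By (3.3) and the strict convexity of $h$, any extremal is the unique solution of (R). By symmetry this solution $v$ depends on $t$ only, and its state is radial. According to (3.4), $v\equiv v_2$ exactly if $\kappa\le\kappa_-$, and $v\equiv v_1$ exactly if $\kappa\ge\kappa_+$. The comparison principle gives $\phi_2<\phi_1$, hence $\kappa_-<\kappa_+$.

We show that $v$ is constant if it is bang-bang. Let $\eta\in C_0^\infty(0,T)$ equal $1$ on an open interval $I$. By Lemma 1, the boundary value of $\eta w$ belongs to $H^1(\mathbb R)$ as a function of $t$. Split $\eta w$ into the solution of the homogeneous equation with this boundary value and the solution with source $\eta'w$ and boundary value zero. The second part is smooth on $I\times\bar D$. The flux of the first part arises from its boundary value by the Fourier multiplier
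$$\lambda\,\frac{I_{n/2}(\lambda R)}{I_{n/2-1}(\lambda R)}=O\big((1+|\nu|)^{1/2}\big),\qquad\lambda=\sqrt{1+i\nu}.$$
Here $\nu$ is dual to $t$, $R$ is the radius of $D$, and $I_\alpha$ are the modified Bessel functions. Thus $v=\partial_nw+h(w)$ is locally in $H^{1/2}(0,T)$. A function of class $H^{1/2}$ on an interval which takes only two values is constant, see BREZIS /4/. The characterization now follows from Theorem 1.

For constant $q$ we have $\phi_2(0,\cdot)\le2qe^{-T}$ and $\phi_1(T,\cdot)\ge2(q-u_1)$, and both adjoint states are continuous on $\bar Q$. Hence $\kappa_-\le2qe^{-T}$ and $\kappa_+\ge2(q-u_1)$. #

By Theorem 3, each of these unsolvable targets has an $L_2$-neighbourhood of unsolvable targets, radial or not.

Finally, we comment on the discretization of controls, which is the reason given in section 5 of /8/ for assuming linearity in the control. Let $q\notin\mathcal S$, and let a numerical method produce admissible controls $u^j$ with $F(u^j)\to\inf F$. The functional $F$ is continuous on the admissible set with respect to $L_1(\Sigma)$, so any strong accumulation point would solve (P). Hence no subsequence of $(u^j)$ converges strongly in any $L_p(\Sigma)$. For generic $L_2$-targets, strong convergence of approximately optimal controls of (P) is therefore impossible, whichever discretization is used.

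## REFERENCES

/1/ AMANN, H.: Parabolic evolution equations and nonlinear boundary conditions. J. Differential Equations 72 (1988), 201–269.

/2/ ARADA, N.: Relaxation of optimal control problems in $L^p$-spaces. ESAIM Control Optim. Calc. Var. 6 (2001), 73–95.

/3/ BIDAUT, M.F.: Existence theorems for usual and approximate solutions of optimal control problems. J. Optim. Theory Appl. 15 (1975), 393–411.

/4/ BREZIS, H.: How to recognize constant functions. Connections with Sobolev spaces. Russian Math. Surveys 57 (2002), 693–708.

/5/ BREZIS, H., and W.A. STRAUSS: Semi-linear second-order elliptic equations in $L^1$. J. Math. Soc. Japan 25 (1973), 565–590.

/6/ CHRISTOF, C.: A bang-bang solution with infinitely many switching points for a parabolic boundary control problem with terminal observation. arXiv:2506.12768 (2025).

/7/ FERRERI, L., I. MAZARI-FOUQUER, and R. PRUNIER: Unstable free boundary problems in optimal control theory: existence and regularity. arXiv:2605.00694 (2026).

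/8/ GOLDBERG, H., and F. TRÖLTZSCH: Second order optimality conditions for nonlinear parabolic boundary control problems. In: Optimal Control of Partial Differential Equations, Lecture Notes in Control and Information Sciences, Vol. 149, Springer, Berlin 1991.

/9/ LADYŽENSKAJA, O.A., V.A. SOLONNIKOV, and N.N. URAL'CEVA: Linear and quasi-linear equations of parabolic type. Amer. Math. Soc., Providence 1968.

/10/ LIEBERMAN, G.M.: Second order parabolic differential equations. World Scientific, Singapore 1996.

/11/ LIONS, J.L., and E. MAGENES: Non-homogeneous boundary value problems and applications, Vol. II. Springer, Berlin 1972.

/12/ LOU, H.: Existence and nonexistence results of an optimal control problem by using relaxed control. SIAM J. Control Optim. 46 (2007), 1923–1941.

/13/ RAYMOND, J.P.: Existence theorems without convexity assumptions for optimal control problems governed by parabolic and elliptic systems. Appl. Math. Optim. 26 (1992), 39–62.

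/14/ TRÖLTZSCH, F., and D. WACHSMUTH: On the switching behavior of sparse optimal controls for the one-dimensional heat equation. arXiv:1705.03191 (2017).

/15/ WACHSMUTH, D.: Iterative hard-thresholding applied to optimal control problems with $L^0(\Omega)$ control cost. arXiv:1806.00297 (2018).

/16/ ZASLAVSKI, A.J.: Generic existence of solutions of nonconvex optimal control problems. Abstr. Appl. Anal. 2005, no. 4, 375–421.
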